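# Identifiability of Linear ODE Systems with Hidden Confounders from Irregular Observations: A Sharp Threshold at Half the Nyquist Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear ODE system with $d$ observable variables and a DAG of $p$ hidden confounders is known to be identifiable from $d+p+1$ observations at equal spacing $\Delta$, provided that a rank condition holds and all frequencies are below $\pi/\Delta$. We ask what happens when the gaps between observations are only *at most* $\Delta$. The answer changes at half this frequency. Below $\pi/(2\Delta)$, any $d+p+1$ such observations identify every system that is identifiable from its whole trajectory, and fewer never do. In every wider band this fails for large $d$, even when the gaps are exponentially close to $\Delta$. For random gaps it fails, with high probability, on an open set of systems. In the full band with $d\ge4$, no fixed number of observations suffices for all systems and schedules.

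## 1 Introduction

Causal conclusions drawn from a fitted ODE model are justified only if the observations determine its parameters. Wang et al. [1] studied this problem for the system

$$
\begin{bmatrix}\dot x\\ \dot z\end{bmatrix}=\begin{bmatrix}A&B\\0&G\end{bmatrix}\begin{bmatrix}x\\ z\end{bmatrix},\qquad x(0)=x_0,\quad z(0)=z_0, \tag{1}
$$

where $x\in\mathbb R^d$ is observed, $z\in\mathbb R^p$ is hidden, and $G$ is strictly upper triangular (the latent DAG assumption).

Their definition of identifiability allows arbitrary observation times. Their corrected theorem covers equally spaced times, with all frequencies below the Nyquist frequency $\pi/\Delta$. Its proof takes the logarithm of a single transition matrix, which irregular observations do not provide.

It is tempting to think that observing early can do no harm, so that gaps of at most $\Delta$ are as good as gaps of exactly $\Delta$. We show that there are two regimes.

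1. **Below half the Nyquist frequency, irregularity costs nothing.** The minimal number $d+p+1$ of observations suffices, however the gaps are arranged (Section 3).
2. **Above half the Nyquist frequency, the guarantee is fragile.** In high dimension, exponentially small jitter or random jitter destroys it (Section 4).

Thus the dimension-free price of irregular sampling is exactly a factor of two in frequency.

## 2 Background

### 2.1 Identifiability from equally spaced observations

Write $\eta=(x_0,z_0,A,B,G)$ and $m=d+p$. The fully observed case $p=0$ is allowed. The augmented state $y(t)=[x(t)^\top,1,t,\dots,t^{p-1}]^\top$ satisfies

$$
\dot y=Fy,\qquad F=\begin{bmatrix}A&C\\0&J\end{bmatrix},\qquad C=\Big[\frac{BG^kz_0}{k!}\Big]_{k=0}^{p-1}, \tag{2}
$$

where $J$ is the nilpotent matrix that differentiates the monomials. Every triple $(x_0,A,C)$ arises from some $\eta$ [1, Appendix D.3].

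For $0<\alpha\le1$, define the band

$$S_\alpha=\{\lambda\in\mathbb C:|\operatorname{Im}\lambda|<\alpha\pi/\Delta\}.$$

A system *lies in* $S_\alpha$ if all eigenvalues of $A$ do. Real parts are unrestricted. The class $\mathcal A_\Delta$ of [1] is the case $\alpha=1$.

**Definition 2.1.** A system in $S_\alpha$ is *$\eta$-identifiable from $t_1,\dots,t_n$ within $S_\alpha$* if every system in $S_\alpha$ with the same $d$, $p$ and observations $x(t_1),\dots,x(t_n)$ has the same $(x_0,A,C)$.

We use two conditions from [1].

- **B1:** $\gamma,A\gamma,\dots,A^{d-1}\gamma$ are linearly independent, where $\gamma=A^px_0+\sum_{j<p}A^{p-1-j}BG^jz_0$.
- **C1:** $y(t_1),\dots,y(t_n)$ span $\mathbb R^m$.

Condition B1 characterizes identifiability from the whole trajectory [1, Theorem 4.1]. By the proof of that theorem, it holds exactly when $y(0)$ is a cyclic vector of $F$, that is, when the components of $y$ are linearly independent functions. In particular, C1 implies B1. For $n\ge m+1$ times at equal spacing $\Delta$, C1 characterizes identifiability within $S_1$ [1, Theorem 4.2].

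### 2.2 Observing earlier can hide the causal structure

Let $\Delta=2$. Define $\omega_1,\omega_2\in(0,\pi/2)$ by $2\cos\omega_i=w_i$, where $w_1=1/2$ and $w_2=(\sqrt{105}-9)/12$. Put

$$
\xi_i(t)=\frac{\cos(\omega_i(t-9/2))-\cos(5\omega_i/2)}{\cos(\omega_i/2)-\cos(5\omega_i/2)}.
$$

These are two oscillators driven by one constant hidden force, so $d=4$ and $p=1$. We have

$$\xi_i(0)=-\frac{\sin(7\omega_i/2)}{\sin(3\omega_i/2)}=2-w_i^2-\frac1{1+w_i}=\frac{13}{12}.$$

At the times $0,2,4,5,7,9$, both functions therefore take the values $\frac{13}{12},0,1,1,0,\frac{13}{12}$. Hence the trajectories

$$x=(\xi_1,\dot\xi_1,\xi_2,\dot\xi_2),\qquad x'=(\xi_2,\dot\xi_1,\xi_1,\dot\xi_2)$$

give identical observations. The first has causal links $x_1\rightleftarrows x_2$ and $x_3\rightleftarrows x_4$. The second has $x_1\rightleftarrows x_4$ and $x_2\rightleftarrows x_3$.

Both systems lie in $S_1$ and satisfy B1. The times $0,2,4,6,8,10$ identify each of them. Taking the last three observations one unit earlier confuses two graphs that share no link between observable variables.

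## 3 Identifiability analysis below half the Nyquist frequency

### 3.1 Identifiability condition from a single trajectory

Let $2q$ be the number of non-real eigenvalues of the true matrix $A$, counted with multiplicity.

- **I0 (irregular sampling):** $0\le t_1<\dots<t_n$, and $t_{j+1}-t_j\le\Delta$ for all $j$.
- **I1 (band):** $(2q-1)\alpha\le q$.

Condition I1 holds for every system when $\alpha\le1/2$. It holds in the full band when $q\le1$, and thus whenever $d\le3$. It does not involve the number of hidden confounders.

**Theorem 3.1.** *Let system (1) lie in $S_\alpha$. Under I0 and I1, with $n\ge d+p+1$, the following are equivalent:*

1. *the system is $\eta$-identifiable from $t_1,\dots,t_n$ within $S_\alpha$;*
2. *B1 holds;*
3. *C1 holds.*

*No system is $\eta$-identifiable from $d+p$ or fewer observations.*

The proof is in Appendix A.2. Competing systems need not satisfy B1 or I1.

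The main step replaces the matrix logarithm. The first $m+1$ augmented observations obey a linear relation $\sum_jc_jy(t_j)=0$, and every eigenvalue of $F$ is a zero of

$$g_c(\lambda)=\sum_jc_je^{\lambda t_j}. \tag{3}$$

For equal spacing, this is essentially a polynomial in $e^{\lambda\Delta}$, whose degree excludes further zeros in the band. For irregular spacing we exclude them using Descartes' rule of signs and the argument principle. The spectrum of $F$ is then exactly the set of zeros of $g_c$ in $S_\alpha$.

### 3.2 Identifiability condition from $p$ controllable trajectories

Let $p\ge1$. Suppose that $p$ trajectories start from a common $x_0$ and known latent states $z_0^{*1},\dots,z_0^{*p}$. We use two more conditions from [1].

- **B3:** $z_0^{*1},\dots,z_0^{*p}$ are linearly independent.
- **B4:** the vertical stack of $B,BG,\dots,BG^{p-1}$ has rank $p$.

**Theorem 3.2.** *Assume B3 and B4. Suppose that the first trajectory satisfies B1 and the hypotheses of Theorem 3.1. Suppose that each other trajectory $i$ is observed at $p$ times of its own, such that $0,t_{i1},\dots,t_{ip}$ satisfy I0. Then the observations determine $(x_0,A,B,G)$ among systems in $S_\alpha$.*

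The proof is in Appendix A.3. This uses $d+p^2+1$ asynchronous observations, compared with $p(d+p+1)$ equally spaced observations in [1, Theorem 4.4].

## 4 Identifiability analysis above half the Nyquist frequency

### 4.1 Nearly equal gaps

**Theorem 4.1.** *In each case below, there are a system in $S_\alpha$ satisfying B1, and times as described, such that another system in $S_\alpha$ with $A'\ne A$ gives the same observations.*

*(a) Let $1/2<\alpha<1$ and $1\le\kappa<\frac1{2(1-\alpha)}$. There is $\rho>0$ such that, for all large $d$ and all $p$, one can take at least $\kappa d+p$ times with every gap in $[(1-e^{-\rho d})\Delta,\Delta]$.*

*(b) Let $\alpha=1$, $d\ge4$, $p\ge0$ and $\varepsilon>0$. One can take arbitrarily many times with every gap in $[(1-\varepsilon)\Delta,\Delta]$.*

The proof is in Appendix A.4. It combines $q$ modes of one frequency $\omega>\pi/(2\Delta)$, with different damping rates. Up to a positive envelope and an exponentially small error, their sum imitates $\sin(\pi t/\Delta)$ over more than $2q$ consecutive zeros.

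### 4.2 Random gaps

The failure is not confined to specially chosen times or to a null set of systems. Checking C1 does not prevent it.

**Theorem 4.2.** *Let $1/2<\alpha\le1$. Let the gaps be independent, with a common law on $(0,\Delta]$ whose support contains $[(1-\varepsilon)\Delta,\Delta]$ for some $\varepsilon>0$. There is $\rho>0$ such that, for every $p$ and all large $d$, the following holds with probability at least $1-e^{-\rho d}$.*

*There is a nonempty open set of parameters $\eta$ in $S_\alpha$, all satisfying B1 and C1, each of which gives the same observations at $t_1,\dots,t_{d+p+1}$ as a system in $S_\alpha$ with a different characteristic polynomial.*

The proof is in Appendix A.5.

### 4.3 The number of observations required

Let $n^*(d,p,\alpha)$ be the least $n$ such that every system in $S_\alpha$ satisfying B1 is identifiable within $S_\alpha$ from any $n$ times satisfying I0.

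**Theorem 4.3.** *The number $n^*$ behaves as follows, where $o(1)\to0$ as $d\to\infty$, uniformly in $p$.*

| Regime | Observations required |
|---|---|
| $\alpha\le1/2$, or $d\le3$ | $n^*=d+p+1$ |
| $1/2<\alpha<1$ | $p+\dfrac{(1-o(1))\,d}{2(1-\alpha)}\le n^*\le\dfrac{d+p}{1-\alpha}$ |
| $\alpha=1$ and $d\ge4$ | $n^*=\infty$ |

The proof is in Appendix A.6.

## 5 Related work

**Identifiability of linear ODE systems.** Conditions for a fully observed trajectory appear in [2], and results for equally spaced observations in [3]. The augmentation (2), conditions B1, B3, B4 and C1, and the recovery of $G$ from the products $BG^k$ are due to [1]. Sontag [4] shows that $2r+1$ generic experiments suffice for an analytic model with $r$ parameters. Theorem 3.1 concerns every admissible schedule and attains the minimal count.

**Irregular sampling.** Recovering the state of a *known* system from irregular samples is studied in [5, 6]. Absil et al. [7] show that the minimal number of samples suffices for all schedules exactly when the spectrum is real. Ng and Kutz [8] discuss the generic rank of the associated Vandermonde matrices. The zero bounds used in [5, 6] grow with the total observation time. In our problem, such a bound gives the upper estimate in the middle row of Theorem 4.3. At $\alpha=1/2$ it requires about $2(d+p)$ observations, whereas Theorem 3.1 requires $d+p+1$.

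**Zeros of exponential sums.** Combining Descartes' rule with the argument principle is classical, going back to Obreschkoff, Pólya and Schoenberg [9, 10]. Nguyen Thi Thieu Hoa [11] proved related Rolle theorems for differential operators. We have not compared Lemma A.3 with those theorems in detail, and claim no novelty for its method. Lemma A.5 is known, and we include a proof by Voorhoeve's method [12]. Lemma A.4 was motivated in part by the frequency range of unitary rational approximations to the exponential [13].

## 6 Conclusion

Half the Nyquist frequency is the largest dimension-free band in which $d+p+1$ observations with gaps at most $\Delta$ always suffice. Within it, each hidden confounder costs one observation and no bandwidth.

The results concern error-free observations. The systems built for Theorems 4.1(a) and 4.2 may be strongly damped, and the open sets may be small. We do not close the gap in the middle row of Theorem 4.3, which is asymptotically a factor of two for fixed $p$. Nor do we claim that I1 is optimal for a fixed $q\ge2$.

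## References

1. Y. Wang, B. Huang, W. Huang, X. Geng, M. Gong. Identifiability analysis of linear ODE systems with hidden confounders. *NeurIPS*, 2024. Corrected version, arXiv:2410.21917.
2. S. Stanhope, J. Rubin, D. Swigon. Identifiability of linear and linear-in-parameters dynamical systems from a single trajectory. *SIAM J. Appl. Dyn. Syst.* 13, 2014.
3. Y. Wang et al. Identifiability and asymptotics in learning homogeneous linear ODE systems from discrete observations. *JMLR* 25, 2024.
4. E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
5. L. Y. Wang et al. State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations. *IEEE Trans. Automat. Control* 56, 2011.
6. S. Zeng, F. Allgöwer. A general sampled observability result and its applications. *IEEE CDC*, 2016.
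7. P.-A. Absil, I. Cojuhari, I. Fiodorov, A. Tits. Strong versions of impulsive controllability and sampled observability. *Automatica* 169, 2024.
8. F. Ng, J. N. Kutz. Stable Takens' embedding theorem for non-uniformly-sampled linear systems. arXiv:2608.14001, 2026.
9. G. Pólya, G. Szegő. *Problems and Theorems in Analysis*, Parts III and V. Springer.
10. I. J. Schoenberg. Extensions of theorems of Descartes and Laguerre to the complex domain. *Duke Math. J.* 2, 1936.
11. Nguyen Thi Thieu Hoa. Rolle's theorem for differential operators, and some extremal problems of approximation theory. *Dokl. Akad. Nauk SSSR* 295, 1987.
12. M. Voorhoeve. On the oscillation of exponential polynomials. *Math. Z.* 151, 1976.
13. T. Jawecki, P. Singh. Unitary rational best approximations to the exponential function. arXiv preprint, 2023.

## Appendix A: Detailed proofs

Rescale time so that $\Delta=1$. Write $D=d/dt$ and $T=\{t_1,\dots,t_n\}$.

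### A.1 Reduction to function spaces

For a real monic polynomial $Q$, let $V_Q$ be the space of real solutions of $D^pQ(D)v=0$. Let $P$ be the characteristic polynomial of $A$, so that $\chi=\lambda^pP$ is that of $F$.

Under B1, the components of $y$ form a basis of $V_P$, by the Cayley–Hamilton theorem. Condition C1 then says that restriction to $T$ is injective on $V_P$.

Conversely, let $P$ be any real monic polynomial of degree $d$, and let $x_1,\dots,x_d$ complete $1,\dots,t^{p-1}$ to a basis of $V_P$. Differentiation preserves $V_P$ and has characteristic polynomial $\lambda^pP$ there, so this basis satisfies an equation of the form (2). Thus $x$ is the trajectory of a system satisfying B1, with characteristic polynomial $P$.

**Lemma A.1.** *Consider a system in $S_\alpha$.*

*(a) If C1 fails, the system is not identifiable. If also B1 holds, $d\ge2$ and $n\ge p$, some competitor with the same observations has $A'\ne A$.*

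*(b) Suppose that C1 holds. If $P'$ is real and monic of degree $d$ and $V_{P'}|_T=V_P|_T$, then some system with characteristic polynomial $P'$ has the same observations.*

*Proof.* (a) If B1 fails, choose $w\ne0$ with $w^\top y\equiv0$. As in [1], adding $aw^\top$ to $[A\ \ C]$ for a small nonzero $a\in\mathbb R^d$ preserves the trajectory and keeps the system in $S_\alpha$.

If B1 holds, some nonzero $f=w^\top y$ vanishes on $T$. For small $a\ne0$, the components of $x+af$ still complete the monomials to a basis of $V_P$. This gives a different trajectory with the same observations and the same $P$.

Its matrix is $A'=(I+aw_1^\top)A(I+aw_1^\top)^{-1}$, where $w_1$ consists of the first $d$ entries of $w$. If $n\ge p$, then $f$ is not a polynomial of degree below $p$, so $w_1\ne0$. In that case $A'=A$ forces $a$ to be an eigenvector of $A$. For $d\ge2$, B1 excludes scalar $A$, so we can choose $a$ otherwise.

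(b) Choose $x_i'\in V_{P'}$ agreeing with $x_i$ on $T$. These functions and the monomials have independent samples by C1, so they form a basis of $V_{P'}$. ∎

Define $g_c$ by (3) for $c\in\mathbb R^n$. Since $g_c^{(k)}(\mu)=\sum_jc_jt_j^ke^{\mu t_j}$, for every nonzero polynomial $H$ we have

$$
g_c/H\text{ is entire}\iff\sum_jc_jv(t_j)=0\ \text{ whenever }H(D)v=0. \tag{4}
$$

Let $\mathcal N=\{c\in\mathbb R^n:\sum_jc_jy(t_j)=0\}$. Under B1, the function $u_c=g_c/\chi$ is entire for every $c\in\mathcal N$.

**Lemma A.2.** *Suppose that C1 holds and that, for every $\mu\in S_\alpha$, some $c\in\mathcal N$ has $u_c(\mu)\ne0$. Then the system is identifiable within $S_\alpha$.*

*Proof.* Let $y'$ and $F'$ belong to a competitor with the same observations. The spectrum of $F'$ lies in $S_\alpha$. Finitely many proper subspaces cannot cover $\mathcal N$, so some $u_c$ is nonzero on this entire spectrum. Then $u_c(F')$ is invertible, and

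$$0=\sum_jc_jy'(t_j)=g_c(F')y'(0)=u_c(F')\chi(F')y'(0).$$

Hence $\chi(D)y'=0$. The components of $y'-y$ lie in $V_P$ and vanish on $T$, so $y'=y$ by C1. In particular $x_0'=x_0$. Differentiating gives $(F'-F)y(t_j)=0$ for all $j$, so $F'=F$. ∎

### A.2 Proof of Theorem 3.1

We use Descartes' rule in Laguerre's form [9, Part V]. For nonzero real $c$, the number of real zeros of $g_c$, with multiplicity, is at most the number of sign changes of $c$.

**Lemma A.3.** *Assume I0. Let $c\in\mathbb R^n\setminus\{0\}$ and $1/2\le\beta<1$. If $g_c$ has $R$ real zeros and $Z$ non-real zeros in $S_\beta$, counted with multiplicity, then*

$$Z\le2\beta\,(n-1-R).$$

*Proof.* The extreme nonzero terms of $g_c$ dominate as $\operatorname{Re}\lambda\to\pm\infty$, so there are finitely many zeros in $S_\beta$.

First suppose that no $c_j$ vanishes. Let $s$ be the number of sign changes of $c$, and $N$ the number of zeros in $S_\beta$. We claim that

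$$N\le s+2\beta(n-1-s). \tag{5}$$

Choose $0<h<\beta\pi$ such that all $N$ zeros satisfy $|\operatorname{Im}\lambda|<h$. Let $\Theta$ be the net change of $\arg g_c(\xi+ih)$ as $\xi$ runs over $\mathbb R$. Apply the argument principle to long rectangles with horizontal sides $\operatorname{Im}\lambda=\pm h$. In the limit, each horizontal side contributes $-\Theta$, and the vertical sides contribute $2ht_n$ and $-2ht_1$. With $\delta_j=t_{j+1}-t_j$, this gives

$$\pi N=-\Theta+h\sum_j\delta_j. \tag{6}$$

For $\phi\in[0,\pi)$, consider

$$\operatorname{Im}\big(e^{-i\phi}g_c(\xi+ih)\big)=\sum_jc_j\sin(ht_j-\phi)\,e^{\xi t_j}.$$

It vanishes whenever $\arg g_c(\xi+ih)\equiv\phi\pmod\pi$. Its number of real zeros, integrated over $\phi$, is therefore at least $|\Theta|$.

Since $h\delta_j<\pi$, its coefficients at $j$ and $j+1$ have opposite signs on a set of $\phi$ of measure $h\delta_j$ if $c_jc_{j+1}>0$, and of measure $\pi-h\delta_j$ otherwise. Descartes' rule gives

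$$|\Theta|\le\sum_{c_jc_{j+1}>0}h\delta_j+\sum_{c_jc_{j+1}<0}(\pi-h\delta_j).$$

Substitute this into (6). The gaps at sign changes cancel, and each other gap contributes $2h\delta_j\le2\beta\pi$. This proves (5).

For general $c$, replace its zero entries by sufficiently small nonzero numbers. The new vector has $N\ge R+Z$ by Hurwitz's theorem. It has $s\ge R$, because $c$ already has at least $R$ sign changes. The right side of (5) is nonincreasing in $s$, so $R+Z\le R+2\beta(n-1-R)$. ∎

*Proof of the theorem.* Identifiability implies C1 by Lemma A.1(a), and C1 implies B1.

Assume B1, and keep only the first $m+1$ observations. Then $\mathcal N\ne\{0\}$. We show that for every nonzero $c\in\mathcal N$, the function $u_c$ has no zero in $S_\alpha$.

Suppose that $u_c(\mu)=0$ with $\mu\in S_\alpha$. Choose $\beta\in[1/2,1)$ such that $(2q-1)\beta<q$ and $S_\beta$ contains $\mu$ and the roots of $\chi$. If $\alpha\le1/2$, take $\beta=1/2$. Otherwise, by I1, take $\beta$ slightly below $\alpha$.

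The polynomial $\chi$ has $m-2q$ real roots and $2q$ non-real roots. Apply Lemma A.3 to $g_c=\chi u_c$.

- If $\mu$ is real, then $R\ge m-2q+1$ and $Z\ge2q$. Hence $2q\le2\beta(2q-1)<2q$.
- If $\mu$ is non-real, then also $u_c(\bar\mu)=0$, so $R\ge m-2q$ and $Z\ge2q+2$. Hence $2q+2\le2\beta(2q-1)+2\beta<2q+2$.

Both are impossible. In particular, $c\mapsto u_c(0)\in\mathbb R$ is injective on $\mathcal N$. Thus $\dim\mathcal N=1$, which gives C1. Lemma A.2 gives identifiability.

Finally, let $n\le m$. If C1 fails, apply Lemma A.1(a). Otherwise $n=m$ and $V_P|_T=\mathbb R^m$. By continuous dependence of solutions on coefficients, $V_{P'}|_T=\mathbb R^m$ for all $P'$ near $P$. Such $P'$ have their roots in $S_\alpha$, and Lemma A.1(b) applies. ∎

### A.3 Proof of Theorem 3.2

By Theorem 3.1, a competitor has $A'=A$ and $x_0'=x_0$, and shares the first trajectory.

Fix $i\ge2$, and let $e$ be the difference between the true and competing $i$-th trajectories. It vanishes at $t_{i0}=0,t_{i1},\dots,t_{ip}$, and $\dot e-Ae$ is a polynomial of degree below $p$. With $v=e^{(p)}(0)$, we therefore have $e^{(k)}(0)=A^{k-p}v$ for $k\ge p$.

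Choose a nonzero $c\in\mathbb R^{p+1}$ annihilating the samples, at these times, of all polynomials of degree below $p$. By (4), $g_c=\lambda^pu$ with $u$ entire. Lemma A.3 forces $R=p$ and $Z=0$ for every $\beta\in[1/2,1)$. Thus $u$ has no zero in $S_1$, and $u(A)$ is invertible. Taylor expansion gives

$$0=\sum_jc_je(t_{ij})=\sum_{k\ge p}\frac{g_c^{(k)}(0)}{k!}A^{k-p}v=u(A)v.$$

So $v=0$. Then $e$ is a polynomial of degree below $p$ with $p+1$ zeros, and $e\equiv0$.

All $p$ trajectories now agree. Comparing their forcing terms gives $BG^kz_0^{*i}=B'G'^kz_0^{*i}$ for all $i$ and $k$. By B3, $BG^k=B'G'^k$ for all $k\ge0$. Hence $B'=B$ and $BG^k(G-G')=0$ for all $k$. Condition B4 gives $G'=G$. ∎

### A.4 Proof of Theorem 4.1

**Lemma A.4.** *Let $1/2<\alpha<1$ and $1\le\kappa<\frac1{2(1-\alpha)}$. There is $\rho_0>0$ such that the following holds for all large $q$. There is a real monic $P_0$ of degree $2q$, with non-real roots in $S_\alpha$, such that some real solution of $P_0(D)f=0$ changes sign at $N\ge\kappa(2q+1)$ positive points whose gaps lie in $(1-e^{-\rho_0q},1)$.*

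*Proof.* Choose $b$, $\nu$ and $\theta>0$ with

$$2\kappa<b<\frac1{1-\alpha},\qquad(1-\alpha)\pi<\nu<\frac\pi b,\qquad b-2\theta>2\kappa.$$

Put $\omega=\pi-\nu\in(0,\alpha\pi)$ and $\sigma^2=\theta q/(2\nu)$. Define

$$
E(t)=\sum_{k=1}^qe^{i\nu kb}e^{-(t-kb)^2/(2\sigma^2)},\qquad f(t)=e^{t^2/(2\sigma^2)}\operatorname{Im}\big(e^{i\omega t}E(t)\big).
$$

Expanding the squares shows that $f$ is a real exponential sum with the $2q$ exponents $kb/\sigma^2\pm i\omega$.

By Poisson summation, extending the sum defining $E$ to all $k\in\mathbb Z$ gives

$$\frac{\sqrt{2\pi}\,\sigma}{b}\sum_{l\in\mathbb Z}e^{-\sigma^2\nu_l^2/2}e^{i\nu_lt},\qquad\nu_l=\nu-\frac{2\pi l}{b}.$$

The term $l=0$ has modulus $K=\sqrt{2\pi}\,\sigma b^{-1}e^{-\sigma^2\nu^2/2}$. Since $\nu<\pi/b$, we have $|\nu_l|>\nu$ for $l\ne0$. The sum of the other terms is thus exponentially small in $q$ relative to $K$.

For $t\in[\theta q,(b-\theta)q]$, the added terms with $k\le0$ or $k>q$ have total modulus at most

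$$2\sum_{j\ge0}e^{-(\theta q+jb)^2/(2\sigma^2)}\le\frac{2e^{-2\nu^2\sigma^2}}{1-e^{-2\nu b}}.$$

This too is exponentially small relative to $K$. Since $\omega+\nu=\pi$, there is $\rho_1>0$ such that, uniformly on this interval,

$$f(t)=Ke^{t^2/(2\sigma^2)}\big(\sin\pi t+O(e^{-2\rho_1q})\big).$$

Put $\epsilon=e^{-\rho_1q}$. For large $q$, the function $f$ changes sign in $(j-\epsilon,j+\epsilon)$ for at least $(b-2\theta)q-3\ge\kappa(2q+1)$ consecutive positive integers $j$. Replace $f(t)$ by $f((1+2\epsilon)t)$. The gaps now lie in $(1-4\epsilon,1)$, and the frequency $(1+2\epsilon)\omega$ is still below $\alpha\pi$. Take $\rho_0=\rho_1/2$. ∎

*Proof of (a).* Apply the lemma with $q=\lfloor d/2\rfloor$, obtaining sign changes $s_1<\dots<s_N$ with $N\ge\kappa d$. Append points $s_{N+1},\dots,s_{N+p}$ with gaps in the same open interval.

Let $h_M$ be the polynomial of degree below $p$ interpolating $e^{-Mt}f(t)$ at the appended points, with $h_M=0$ if $p=0$. For $p\ge1$, its coefficients are $O(e^{-Ms_{N+1}})$. Hence $f-e^{Mt}h_M\to f$ uniformly near $s_1,\dots,s_N$ as $M\to\infty$.

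For large $M$, the nonzero function $e^{-Mt}f-h_M$ therefore has $N+p$ zeros with gaps in $(1-e^{-\rho_0q},1)$. It belongs to $V_P$ for

$$P(\lambda)=P_0(\lambda+M)(\lambda+1)^{d-2q}.$$

Any system satisfying B1 with this characteristic polynomial violates C1 at these times. Lemma A.1(a) completes the proof, with $\rho=\rho_0/3$.

*Proof of (b).* For a large integer $Y$, put $\omega=\pi-1/(2Y)$ and $f(t)=\operatorname{Im}\big((Y+it)e^{i\omega t}\big)$. Then $f\in V_P$ for $P=(\lambda^2+\omega^2)^2(\lambda+1)^{d-4}$.

On $[0,Y]$, the phase $\omega t+\arctan(t/Y)$ has derivative in $[\pi,\pi+1/(2Y)]$. So $f$ has at least $Y$ zeros there, with gaps in $[1-1/Y,1]$. Apply Lemma A.1(a). ∎

### A.5 Proof of Theorem 4.2

**Lemma A.5** (known; see [6, 12]). *Let $H$ have degree $k$ and roots with $|\operatorname{Im}\lambda|\le\omega$. A nonzero complex solution of $H(D)f=0$ has at most $k-1+\omega L/\pi$ distinct zeros in a closed interval $I$ of length $L$.*

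*Proof.* Let $N(f)$ be the number of these zeros, and put

$$W_h(f)=\pi N(f)+\int_I\big|\operatorname{Im}(\dot f/f)-h\big|\,dt.$$

This equals the number of zeros of $\operatorname{Im}(e^{-i\phi-iht}f)$ in $I$, integrated over $\phi\in[0,\pi)$. For $h=\operatorname{Im}\lambda$, Rolle's theorem applied to $\operatorname{Im}(e^{-i\phi-\lambda t}f)$ gives $W_h(f)\le W_h(\dot f-\lambda f)+\pi$, provided that $\dot f-\lambda f\not\equiv0$. Also, $W_h$ is $L$-Lipschitz in $h$.

We may take $H$ minimal for $f$. Remove its roots in increasing order of imaginary part until a multiple of one exponential $e^{\lambda t}$ remains, for which $W_{\operatorname{Im}\lambda}=0$. This gives $W_{-\omega}(f)\le\pi(k-1)+2\omega L$. The reverse order gives the same bound for $W_\omega(f)$. Finally, $W_{-\omega}(f)+W_\omega(f)\ge2\pi N(f)+2\omega L$. ∎

*Proof of the theorem.* We may assume $\alpha<1$, since the conclusion for a narrower band implies it for a wider one. Put $I=(1-\varepsilon,1)$.

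**Step 1: an open set of bad gap patterns.** Apply Lemma A.4 with $\kappa=1$ and a fixed large $q$. Put $r=2q$, and take $r$ sign changes $s_1<\dots<s_r$ of $f$ with gaps in $I$. Let $v_1,\dots,v_r$ be a real basis of $\ker P_0(D)$, and set

$$\Phi(\tau_1,\dots,\tau_r)=\det[v_i(\tau_j)].$$

This function is analytic and not identically zero. Translating all its arguments by $\tau$ multiplies it by the determinant of $e^{\tau D}$ on $\ker P_0(D)$, which is positive. Its sign thus depends only on the gaps.

Choose $s_j^-<s_j<s_j^+$ close to $s_j$, with $f(s_j^-)f(s_j^+)<0$ and $\Phi(s_1^-,\dots,s_r^-)\ne0$. Each functional

$$\ell_j(v)=|f(s_j^+)|\,v(s_j^-)+|f(s_j^-)|\,v(s_j^+)$$

annihilates $f$, so $\det[\ell_j(v_i)]=0$. This determinant is a combination, with positive weights, of the $2^r$ numbers $\Phi(s_1^\pm,\dots,s_r^\pm)$. Hence $\Phi$ takes both signs on configurations with gaps in $I$.

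Join a positive configuration to a negative one by a gap in $I$. Perturb the resulting $2r$ points slightly so that $\Phi$ is nonzero on every $r$ consecutive points. Two adjacent windows must have opposite signs. Thus there is a nonempty open set $U\subset I^r$ such that

$$\Phi(\tau_1,\dots,\tau_r)\,\Phi(\tau_2,\dots,\tau_{r+1})<0 \tag{7}$$

whenever the gaps of $\tau_1,\dots,\tau_{r+1}$ form a vector in $U$.

A block of $r$ random gaps lies in $U$ with some probability $\zeta>0$. With probability at least $1-(1-\zeta)^{\lfloor d/r\rfloor}$, there is therefore an $a$ with $0\le a\le d-r$ such that $t_{a+1},\dots,t_{a+r+1}$ satisfy (7). This probability is at least $1-e^{-\rho d}$ for a suitable $\rho>0$ and large $d$. Fix such a schedule.

**Step 2: an open set of systems.** List the following $K=d-r+2$ groups of functions in order:

- $a$ copies of the group $\{1\}$;
- the group $\{v_1,\dots,v_r\}$;
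- $d-r-a$ further copies of $\{1\}$;
- the group $\{1,t,\dots,t^{p-1}\}$, which is empty if $p=0$.

Multiply the $i$-th group by $e^{-(K-i)Mt}$, where $M>0$. By Appendix A.1, the resulting functions form the augmented state $y$ of a system in $S_\alpha$ whose matrix $A$ has $d-r$ simple real eigenvalues. Put

$$Y_-=[y(t_1),\dots,y(t_m)],\qquad Y_+=[y(t_2),\dots,y(t_{m+1})].$$

Expand each determinant along the groups of rows. By the rearrangement inequality, the unique largest exponential factor as $M\to\infty$ comes from assigning consecutive times to the groups in order. The coefficient of this term is a positive Vandermonde determinant times $\Phi(t_{a+1},\dots,t_{a+r})$ for $Y_-$, and a positive Vandermonde determinant times $\Phi(t_{a+2},\dots,t_{a+r+1})$ for $Y_+$. For large $M$, (7) gives

$$\det Y_-\cdot\det Y_+<0. \tag{8}$$

Let $\Omega$ be the set of parameters in $S_\alpha$ that satisfy (8) and for which $A$ has at least $d-r$ simple real eigenvalues. It is nonempty and open. Its members satisfy C1, and hence B1.

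**Step 3: every member of $\Omega$ has a competitor.** By Cramer's rule, $\mathcal N$ is spanned by a vector $c$ with $c_1=\det Y_+$ and $c_{m+1}=(-1)^m\det Y_-$. On the real line, $u_c$ has the sign of $c_{m+1}$ near $+\infty$ and the sign of $(-1)^mc_1$ near $-\infty$. By (8), it has a real zero $\mu'$.

Put $Q=(\lambda-\mu')P$. By (4) and C1, restriction to $T$ maps the $(m+1)$-dimensional space $V_Q$ onto $c^\perp=V_P|_T$. Its kernel is spanned by one function $f_0$.

Take $d-r-1$ distinct real roots $\mu\ne\mu'$ of $P$. Suppose that $f_0\in V_{Q/(\lambda-\mu)}$ for all of them. Taking the greatest common divisor of the corresponding operators shows that $f_0$ solves an equation of order $p+r+2$ with roots in $S_\alpha$. It has $m+1$ zeros in an interval of length at most $m$, so Lemma A.5 gives

$$m+1\le p+r+1+\alpha m.$$

This is false when $d>(p+r)/(1-\alpha)$.

Hence, for one of these roots, $P'=Q/(\lambda-\mu)\ne P$ satisfies $f_0\notin V_{P'}$. Restriction is then injective on $V_{P'}$, so $V_{P'}|_T=c^\perp=V_P|_T$. The roots of $P'$ lie in $S_\alpha$, and Lemma A.1(b) supplies the competitor. ∎

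### A.6 Proof of Theorem 4.3

The first row follows from Theorem 3.1. The last row and the lower bound in the middle row follow from Theorem 4.1.

For the upper bound, take $n=\lfloor m/(1-\alpha)\rfloor$. Since $\alpha>1/2$, we have $n(1-\alpha)>m-1+\alpha>m-\alpha$, that is, $n>m+\alpha(n-1)$. By I0 and Lemma A.5, no nonzero solution of an equation of order at most $m+1$ with roots in $S_\alpha$ vanishes on $T$. In particular, B1 implies C1, and $\dim\mathcal N=n-m$.

Suppose that $u_c(\mu)=0$ for some $\mu\in S_\alpha$ and all $c\in\mathcal N$. By (4), restriction to $T$ would inject the $(m+1)$-dimensional complex space $\ker\big((D-\mu)\chi(D)\big)$ into the annihilator of $\mathcal N$ in $\mathbb C^n$, which has dimension $m$. This is impossible, so Lemma A.2 gives identifiability. ∎
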